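\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\zset}{\mathbb{Z}}
\newcommand{\filtr}{\mathcal{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\title{Inference Complexity of Averaged Stochastic Gradient Descent on Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the limiting variance of Polyak--Ruppert
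averaged stochastic gradient descent can be estimated from a single
trajectory when the objective is a sum of $N$ smooth functions on the
real line. For step sizes of order $k^{-\gamma}$, $1/2<\gamma<1$, and
Gaussian gradient noise, the optimal error after $n$ steps is known to
be of order $n^{-(1-\gamma)/2}$. We prove that finite sums inherit this
barrier precisely in the range $N\ge n^{(2+\gamma)/4}$, which allows
polynomially many passes over the data. As $N$ decreases, the minimax
error becomes $N^2n^{-3/2}$, then $N^{4/5}n^{-3(2+\gamma)/10}$, and
finally $n^{-(2+\gamma)/6}$. Consequently, for the best $\gamma$, the
number of iterations needed to bring both the Gaussian approximation
error and the variance-estimation error below $\varepsilon$ is
$\varepsilon^{-4}$ for $N\le\varepsilon^{-5/2}$, is $\varepsilon^{-6}$
for $N\ge\varepsilon^{-4}$, and is $(N^2/\varepsilon)^{2/3}$ in between.
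All upper and lower bounds match up to subpolynomial factors.
\end{abstract}

\section{Introduction}
We study inference from a trajectory of stochastic gradient descent
(SGD) run on a finite sum. Let $f=\sum_{i=1}^Np_if_i$ be a smooth,
strongly convex function on $\rset$ with minimizer $\theta^\star$, write
$F_i=f_i'$, and let $(I_k)_{k\ge1}$ be independent indices with
$\PP(I_k=i)=p_i$. The iterates and their average are
\begin{equation}\label{eq:sgd}
 \theta_k=\theta_{k-1}-\alpha_kF_{I_k}(\theta_{k-1}),
 \qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k.
\end{equation}
For $\alpha_k$ proportional to $(k+1)^{-\gamma}$ with $1/2<\gamma<1$,
the theorem of \citet{ruppert} and \citet{polyak} gives
\begin{equation}\label{eq:clt}
 \sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{\mathrm d}
 \mathcal N(0,\Sigma_\infty),\qquad \Sigma_\infty=\frac V{h^2},
\end{equation}
where $h=f''(\theta^\star)$ and $V=\sum_ip_iF_i(\theta^\star)^2$.
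A Gaussian confidence interval involves two approximations: the law in
\eqref{eq:clt} is replaced by its limit, and $\Sigma_\infty$ is replaced
by an estimate.

\citet{bns} bound both errors from below. They exhibit one model on
which the Kolmogorov distance in \eqref{eq:clt} has order
$n^{1/2-\gamma}+n^{\gamma-1}$. Adapting an argument of \citet{nihuo},
they also show that no function of the trajectory estimates
$\Sigma_\infty$ with worst-case error of smaller order than
$n^{-(1-\gamma)/2}$. The first bound forces $\varepsilon^{-4}$
iterations for accuracy $\varepsilon$, and the two together force
$\varepsilon^{-6}$.

These bounds use different kinds of noise. The first is proved for the
oracle
\begin{equation}\label{eq:example}
 (1+\epsilon_1)\Bigl(x+\frac{1-\cos x}2\Bigr)+\epsilon_2
\end{equation}
with independent uniform signs $\epsilon_1,\epsilon_2$, which is a
finite sum with $N=4$. The second needs Gaussian noise, whose smooth
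density conceals a small change of curvature. A finite sum has no such
density. Its stochastic gradients lie exactly on the $N$ graphs of the
functions $F_i$, and the slopes of these graphs average to $f''$.
The trajectory, however, does not say which point lies on which graph,
and the graphs may cross, merge, and split. We ask how many components
a finite sum needs in order to hide its curvature, and what accuracy is
possible when it has fewer.

The paper makes three contributions.
\begin{enumerate}
 \item We find the minimax error for estimating $\Sigma_\infty$, up to
 a factor $n^{o(1)}$, for every $N\ge4$ and every $\gamma\in(1/2,1)$
 (Theorem~\ref{thm:main}). There are four regimes. When $N$ is
 polynomially smaller than $n^{(2+\gamma)/4}$, our estimator improves on
 $n^{-(1-\gamma)/2}$ by a power of $n$. For bounded $N$ the rate is
 $n^{-(2+\gamma)/6}$, so faster decay of the step sizes makes the
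 problem easier. No separation between the graphs is assumed.

 \item We prove that the bound $n^{-(1-\gamma)/2}$ remains valid for
 equally weighted sums of strongly convex functions during roughly the
 first $N^{(2-\gamma)/(2+\gamma)}$ passes over the data. For
 $\gamma=2/3$ this is $\sqrt N$ passes. The hard sums have components
 that move in groups, with group sizes chosen so that repeated
 observations of a group do not reveal the average slope.

 \item We obtain the exponent of the joint iteration complexity of
 \citet{bns} for finite sums (Corollary~\ref{cor:joint}). For the best
 schedule it increases from four to six as $N$ grows from
 $\varepsilon^{-5/2}$ to $\varepsilon^{-4}$.
\end{enumerate}
Both directions use the fact that the iterates fill a neighborhood of
$\theta^\star$ evenly down to the scale $n^{-1+o(1)}$, far below the
step size, although the noise is discrete
(Proposition~\ref{prop:occupation}). The results concern dimension one,
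sampling with replacement, and components with Lipschitz gradients. For
$N<n^{(2+\gamma)/6}$, our lower bound uses slightly unequal weights, and
we do not claim that the rate is sharp when the weights are known to be
equal.

\subsection{Related work}
\paragraph{Covariance estimation for SGD.}
\citet{chen} introduce a batch-means estimator and a plug-in estimator.
The latter has error $O(n^{-\gamma/2})$ and requires stochastic
Hessians. \citet{zhu} give an online batch-means method, and
\citet{wei} reduce its bias. \citet{nihuo} show that regressing the
increments on the iterates achieves $n^{-(1-\gamma)/2}$, and that this
rate is minimax over a class containing Gaussian noise. Their work and
that of \citet{bns} are the closest to ours. Neither covariance lower
bound applies to a finite sum. For $N$ polynomially smaller than
$n^{(3-\gamma)/4}$, our rate from the trajectory alone is also faster
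than the plug-in guarantee $n^{-\gamma/2}$.

\paragraph{Finite sums with hidden indices.}
\citet{arjevani} and \citet{adjl} study the optimization of finite sums
when the oracle does not disclose the index. There the algorithm
chooses its queries and may repeat them. Here the queries are dictated
by \eqref{eq:sgd}, and the target involves a second derivative.
\citet{dots} study the related geometric question of how many random
points one regular curve can contain.

\paragraph{Techniques.}
Matching moments of integer multiplicities is the device of
\citet{rrss} for the distinct elements problem; see also
\citet{wuyang}. We combine it with uniform dithering \citep{schuchman}
and with the method of two fuzzy hypotheses \citep{tsybakov}. Our
estimator uses the infimal convolution of \citet{mcshane} on a graph,
in a way that resembles the width functions of \citet{acp}. The
exponent $1/5$ below is the classical one for estimating a derivative
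\citep{stone}.

\paragraph{Notation.}
Constants $c,C>0$ may depend on $\gamma$ and on a fixed small number
$\eta>0$, but not on $n$, $N$, or the model. We always take $n$ large
enough. An event is \emph{negligible} if its probability is at most
$C_An^{-A}$ for every $A$, uniformly in the model and in all auxiliary
indices. A union of polynomially many such events is negligible. We
write $X\prec y$ if $\{|X|>n^ay\}$ is negligible for every $a>0$.
Further, $\filtr_k=\sigma(I_1,\dots,I_k)$, $|B|$ is the length of an
interval $B$, $\delta_y$ is the unit mass at $y$, and $\{z\}$ is the
fractional part of $z$.

\section{Main result}
The objective satisfies the same curvature bounds as the example of
\citet{bns}. Its minimizer is unknown.

\begin{assumption}\label{a:objective}
The function $f$ is twice differentiable, $1/2\le f''\le3/2$, $f''$ is
$1/2$-Lipschitz, and $|\theta^\star|\le1$.
\end{assumption}

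The components have Lipschitz gradients, and none is sampled much less
often than under uniform sampling.

\begin{assumption}\label{a:sum}
Each $F_i$ is $3$-Lipschitz, $|F_i(\theta^\star)|\le3$, and
$p_i\ge1/(2N)$. Moreover, $V\ge1/4$.
\end{assumption}

The schedule and the observation model are those of \citet{bns}.

\begin{assumption}\label{a:observation}
The recursion \eqref{eq:sgd} starts at $\theta_0=0$ and uses
$\alpha_k=1/[4(k+1)^\gamma]$ with a fixed $\gamma\in(1/2,1)$. An
estimator is a measurable function of $(\theta_0,\dots,\theta_n)$ that
may depend on $\gamma$ and $N$. The indices $I_k$ are not observed.
\end{assumption}

Let $\mathcal M_N$ be the class of models $M=(p_i,f_i)_{i\le N}$
satisfying A\ref{a:objective} and A\ref{a:sum}. It contains
\eqref{eq:example} for every $N\ge4$: split each of the four components
into $\lfloor N/4\rfloor$ or $\lceil N/4\rceil$ equally weighted copies,
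so that all weights are at least $1/(N+3)$. The trajectory determines
the pairs
\[
 X_k=\theta_{k-1},\qquad
 Y_k=\frac{\theta_{k-1}-\theta_k}{\alpha_k}=F_{I_k}(X_k).
\]

\subsection{The minimax rate}
Define
\[
 \mathfrak R_{n,N}=\inf_{\widehat\Sigma_n}\sup_{M\in\mathcal M_N}
 \PE_M\left|\frac{\widehat\Sigma_n}{\Sigma_\infty(M)}-1\right|
\]
and
\begin{equation}\label{eq:rate}
 r_{n,N}=
 \begin{cases}
 n^{-(2+\gamma)/6}, & 4\le N\le n^{(2+\gamma)/6},\\
 N^{4/5}n^{-3(2+\gamma)/10}, & n^{(2+\gamma)/6}\le N\le n^{(3-\gamma)/4},\\
 N^2n^{-3/2}, & n^{(3-\gamma)/4}\le N\le n^{(2+\gamma)/4},\\
 n^{-(1-\gamma)/2}, & N\ge n^{(2+\gamma)/4}.
 \end{cases}
\end{equation}
Our main theorem identifies \eqref{eq:rate} as the optimal error,
uniformly in the number of components.

\begin{theorem}\label{thm:main}
Assume A\ref{a:observation}. For every $\eta>0$ there is
$n_0=n_0(\gamma,\eta)$ such that, for all $n\ge n_0$ and $N\ge4$,
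\begin{equation}\label{eq:main}
 n^{-\eta}r_{n,N}\le\mathfrak R_{n,N}\le n^\eta r_{n,N}.
\end{equation}
If $N\ge n^{(2+\gamma)/4+\eta}$, then also
\begin{equation}\label{eq:no-loss}
 \mathfrak R_{n,N}\ge c\,n^{-(1-\gamma)/2}.
\end{equation}
For $N\ge n^{(2+\gamma)/6}$, the lower bounds hold over the subclass in
which $p_i=1/N$, $\theta^\star=0$, and every $f_i$ is $1/2$-strongly
convex with a $3/2$-Lipschitz gradient.
\end{theorem}

The four regimes are described by one formula. Put
\[
 w=n^{-\gamma/2},\qquad
 s=\min\Bigl\{1,\max\Bigl\{\frac{N^2w}n,\Bigl(\frac wn\Bigr)^{1/3}\Bigr\}\Bigr\},
 \qquad b=\min\Bigl\{w,\Bigl(\frac{s^2w}n\Bigr)^{1/5}\Bigr\}.
\]
Comparing exponents shows that $r=r_{n,N}$ satisfies
\begin{equation}\label{eq:relations}
 r=\max\Bigl\{\frac s{w\sqrt n},\Bigl(\frac{s^2w}n\Bigr)^{1/5}\Bigr\}
  =\frac sb\sqrt{\frac w{nb}},
 \qquad n^{-1/2}\le b\le r\le s.
\end{equation}
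Informally, the iterates occupy an interval of length $w$. Each graph is
therefore seen once per horizontal distance $Nw/n$ and can be located
to that precision. Stacked on top of one another, $N$ such tubes fill a
band of height $N^2w/n$. This height acts as the noise level in a
regression for the derivative, and $b$ is the bandwidth.

To make this precise, we need to count visits to very short intervals.
The following bounds are proved in Appendix~\ref{app:technical}.

\begin{proposition}\label{prop:occupation}
Assume A\ref{a:objective}--A\ref{a:observation}, and let $B$ be a
deterministic interval.
\begin{enumerate}
 \item[(i)] We have $\#\{k\le n:\theta_k\in B\}\prec(1+n|B|)/w$.
 \item[(ii)] Fix $\eta>0$. Suppose that
 $B\subset[\theta^\star-3w,\theta^\star+3w]$ and $|B|\ge n^{\eta-1}$.
 Let $\mathcal K\subset[n/5,n]$ consist of at least $n/5$ consecutive
 integers. Outside a negligible event,
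 $\#\{k\in\mathcal K:\theta_k\in B\}\ge cn|B|/w$.
\end{enumerate}
\end{proposition}

It suffices to prove Theorem~\ref{thm:main} for small $\eta$, and with
$n^{\pm\eta}$ in \eqref{eq:main} replaced by constant multiples of
$n^{\pm2\eta}$. From now on, $0<\eta<(1-\gamma)/4$.

\subsection{The estimator}
We add to a kernel estimator of $h$ a correction whose conditional
means sum to zero and which cancels most of the noise. It does not
require recovering the individual graphs. Set
\[
 \ell=n^\eta\sqrt{sw/n},\qquad m=\bigl\lceil\sqrt{sn/w}\,\bigr\rceil,
 \qquad J=\lfloor b/\ell\rfloor.
\]
Since $s\ge(w/n)^{1/3}$ and $nw^2\ge1$, we have $\ell\ge n^{\eta-1}$.
By \eqref{eq:relations},
\begin{equation}\label{eq:bin}
 \ell/b=n^\eta r\sqrt{b/s}\le n^\eta r\longrightarrow0.
\end{equation}
Let $\mathcal K_1$ and $\mathcal K_2$ be the integers in $(n/4,n/2]$ and
$(n/2,n]$, respectively.

\paragraph{First stage.}
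Let $\widehat\theta$ be the average of $X_k$ over $\mathcal K_1$, and let
$x_0$ be a point of $\ell\zset$ nearest to it. Put $x_j=x_0+j\ell$ and
$B_j=[x_j,x_{j+1})$. For $|j|\le J$ we define a function $H_j$. If
$s=1$, let $H_j\equiv0$. Otherwise, form
\begin{equation}\label{eq:sections}
 A_j=\bigcup_{k\in\mathcal K_1:\,X_k\in B_j}[Y_k-6\ell,Y_k+6\ell].
\end{equation}
Consider the graph whose vertices are the connected components of the
sets $A_j$, labeled by $j$. Join a component of $A_j$ to a component of
$A_{j+1}$ when they intersect, and let $d$ be the graph distance. For
$y$ in the component $v$ of $A_j$, set
\begin{equation}\label{eq:height}
 H_j(y)=\min_{v'}\bigl\{\min v'+3\ell\,d(v,v')\bigr\},
\end{equation}
where $v'$ runs over all vertices. Set $H_j=0$ outside $A_j$.

\paragraph{Second stage.}
Let $K(x)=(J\ell)^{-1}(1-|x-x_0|/(J\ell))_+$ and $K_j=K(x_j)$. For
$-J\le j<J$, define
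\[
 \psi_j(y)=K_{j+1}\{H_{j+1}(y)-y\}-K_j\{H_j(y)-y\}.
\]
Let $\mathcal S_j$ contain the first $m$ times $k\in\mathcal K_2$ with
$X_k\in B_j$, or all such times if there are fewer. Put
\[
 \widehat h=\frac1m\sum_{j=-J}^{J-1}\sum_{k\in\mathcal S_j}\psi_j(Y_k),
 \qquad
 \widehat V=\frac1{2Jm}\sum_{j=-J}^{J-1}\sum_{k\in\mathcal S_j}Y_k^2.
\]
Project $\widehat h$ onto $[1/2,3/2]$ and $\widehat V$ onto $[1/4,9]$,
and return $\widehat\Sigma_n=\widehat V/\widehat h^2$.

Let $G$ be the event that $|\widehat\theta-\theta^\star|\le n^{\eta-1/2}$
and, if $s<1$, that for every $i\le N$ and $|j|\le J$ some
$k\in\mathcal K_1$ has $I_k=i$ and $X_k\in B_j$. On this event, $H_j$ is
constant along each graph within a bin, varies slowly between bins, and
stays close to the observed gradient.

\begin{lemma}\label{lem:height}
On $G$, for all $-J\le j<J$, $i\le N$, $x\in B_j$, and $y=F_i(x)$,
\begin{gather}
 H_j(y)=H_j(F_i(x_j)),\qquad H_{j+1}(y)=H_{j+1}(F_i(x_{j+1})),
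 \label{eq:constant}\\
 |H_{j+1}(y)-H_j(y)|\le3\ell,\qquad |y-H_j(y)|\le21n^\eta s.
 \label{eq:close}
\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:geometry}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We first show that $G^c$ is negligible. With all sums over
$\mathcal K_1$, Taylor's formula gives
\[
 h\sum(X_k-\theta^\star)=\sum Y_k-\sum\{Y_k-f'(X_k)\}
 +O\Bigl(\sum(X_k-\theta^\star)^2\Bigr).
\]
By Lemma~\ref{lem:moments},
$\max_{n/8\le k\le n}|\theta_k-\theta^\star|\prec w$. Summation by parts
in $Y_k=(\theta_{k-1}-\theta_k)/\alpha_k$ shows that the first sum on
the right is $\prec1/w$. The second is a martingale and is
$\prec\sqrt n$ by Burkholder's inequality. The third is $\prec nw^2$.
Hence $\widehat\theta-\theta^\star\prec n^{-1/2}$.

When $|\widehat\theta-\theta^\star|\le n^{\eta-1/2}$, all our bins lie
in $[\theta^\star-3w,\theta^\star+3w]$. Apply
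Proposition~\ref{prop:occupation}(ii) to every interval of the grid
$\ell\zset$ in this range. Outside a negligible event, each receives at
least $cn^\eta m$ visits in each stage, and so every $\mathcal S_j$ has
$m$ elements. The indices drawn at successive visits to a fixed
interval are independent with law $(p_i)$. If $s<1$, then $N\le m\le n$,
and a given index is missed during $cn^\eta m$ visits with probability
at most $\exp(-cn^\eta/2)$. A union bound shows that $G^c$ is negligible.

Now condition on the first stage and work on $G$. Write
$\bar H_j=\sum_ip_iH_j(F_i(x_j))$. The event $k\in\mathcal S_j$ is
$\filtr_{k-1}$-measurable. On this event, \eqref{eq:constant} gives
\begin{align*}
 \PE[\psi_j(Y_k)\mid\filtr_{k-1}]
 &=K_{j+1}\bar H_{j+1}-K_j\bar H_j-(K_{j+1}-K_j)f'(X_k)\\
 &=K_{j+1}\bar H_{j+1}-K_j\bar H_j-\int_{B_j}K'f'+O(\ell^2/b^2).
\end{align*}
When every $\mathcal S_j$ has $m$ elements, the terms containing
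$\bar H_j$ telescope to zero, because $K_{-J}=K_J=0$. The predictable
part of $\widehat h$ is then
\[
 \int Kf''+O(\ell/b)=h+O(b+n^{\eta-1/2}+\ell/b)=h+O(n^\eta r),
\]
by \eqref{eq:relations} and \eqref{eq:bin}. To bound the martingale
part, write
\[
 \psi_j(y)=K_{j+1}\{H_{j+1}(y)-H_j(y)\}+(K_{j+1}-K_j)\{H_j(y)-y\}.
\]
By \eqref{eq:close} and $b\le s$, this is at most $Cn^\eta s\ell/b^2$ in
absolute value for every possible observation. At most $2Jm$ times are
selected. The second moment of the martingale part is therefore at most
\[
 C\frac Jm\,\frac{n^{2\eta}s^2\ell^2}{b^4}
 \le Cn^{3\eta}\frac{s^2w}{nb^3}=Cn^{3\eta}r^2.
\]

Each selected $Y_k^2$ is bounded and has conditional mean
$V+O(b+n^{\eta-1/2})$. The martingale part of $\widehat V$ has second
moment at most $C/(Jm)\le Cn^\eta w/(nb)\le Cn^\eta r^2$. The
projections do not increase the errors, and they keep the loss bounded
on the negligible events. Thus
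$\PE|\widehat\Sigma_n/\Sigma_\infty-1|\le Cn^{2\eta}r$.
\end{proof}

\section{Lower bounds and inference complexity}
All our lower bounds compare the same two objectives. Fix a smooth
function $\phi$ supported in $[-1,1]$, with $\phi(0)=0<\phi'(0)$ and
$|\phi'|,|\phi''|\le1/2$. For $1/n\le u=o(1)$, put
\begin{equation}\label{eq:drift}
 g(x)=u^2\phi(x/u),\qquad f_\pm'(x)=x\pm g(x).
\end{equation}
Both objectives satisfy A\ref{a:objective}, with $\theta^\star=0$ and
$h=1\pm u\phi'(0)$.

Suppose that two priors on $\mathcal M_N$ are supported on
decompositions of $f_+$ and $f_-$, respectively, and that $V=V_0+o(u)$
under both, for a common number $V_0$. The two ranges of $\Sigma_\infty$
are then separated by at least $cu$. If the averaged trajectory laws
are within $1/2$ in total variation, the test that compares
$\widehat\Sigma_n$ with the midpoint of this gap errs with probability
at least $1/4$ under one of the priors. Consequently,
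\begin{equation}\label{eq:testing}
 \mathfrak R_{n,N}\ge cu.
\end{equation}
For every model with $\theta^\star=0$,
Proposition~\ref{prop:occupation}(i) and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:budget}
 \sum_{k<n}\PP(|\theta_k|<u)\le Cn^\eta\frac{nu}w,\qquad
 \sum_{k<n}\PE g(\theta_k)^2
 \le C\min\Bigl\{u^2nw^2,\ n^\eta\frac{nu^5}w\Bigr\}.
\end{equation}
The second estimate uses $|g(x)|\le u|x|\mathbf 1\{|x|<u\}$.

\subsection{Few components}
When $N$ is small, it is enough to let components coincide except on a
short interval, so that their weights are hard to learn.

\begin{proof}[Proof of the lower bound for $N\le n^{(2+\gamma)/6}$]
Take $u=n^{-\eta}(w/n)^{1/3}=n^{-\eta}r$. Consider the four gradients
\[
 x+\epsilon_1+\epsilon_2u\phi(x/u),
\]
where the signs are independent, $\PE\epsilon_1=0$, and
$\PE\epsilon_2=\pm u$. Their mean is $f_\pm'$, and $V=1$. After
splitting them into $N$ components as before, every weight is at least
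$(1-u)/(N+3)\ge1/(2N)$. The two conditional laws of $Y_k$ given $X_k=x$
coincide for $|x|\ge u$ and have relative entropy at most $Cu^2$
otherwise. By the chain rule and \eqref{eq:budget}, the relative entropy
of the trajectory laws is at most $Cn^\eta nu^3/w=Cn^{-2\eta}$.
Pinsker's inequality and \eqref{eq:testing} finish the proof.
\end{proof}

\subsection{Many components}
Let $N\ge n^{(2+\gamma)/6}$, so that $s=\min\{1,N^2w/n\}$. Suppose for a
moment that the probabilities of two noise values at distance $\sigma$
could depend on $x$. Transferring mass $g(x)/\sigma$ between them would
produce the drift $g$ at an information cost of order $g(x)^2/\sigma^2$
per step. A finite sum has constant weights, and its gradients move
continuously. We imitate the transfer by placing closely spaced levels
between the two values and passing groups of components from each level
to the next. One observation between two levels will not reveal the
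direction of travel. Several observations of one group will reveal only
power sums of the group sizes, which we match.

\paragraph{Group sizes.}
Let $R=\lceil2/\eta\rceil$ and $D=R!$. For $a=1,\dots,R$, take
$\binom RaD/a$ copies of $a$. Put them in the multiset $\mathcal A$ if
$a$ is odd and in $\mathcal B$ if $a$ is even. Since the $R$th finite
difference annihilates polynomials of degree less than $R$,
\begin{equation}\label{eq:power-sums}
 \sum_{a\in\mathcal A}a^q-\sum_{a\in\mathcal B}a^q
 =D\sum_{a=1}^R(-1)^{a-1}\binom Raa^{q-1}
 =\begin{cases}D,&q=1,\\0,&2\le q\le R.\end{cases}
\end{equation}
Let $S$ be the sum of all members of $\mathcal A$ and $\mathcal B$. It
depends only on $\eta$.

\paragraph{Levels and cells.}
In this construction, set
\[
 \ell=\min\Bigl\{n^{-\eta}\frac{Nw}n,\frac1N\Bigr\},\qquad
 J=\Bigl\lfloor\frac N{128S}\Bigr\rfloor,\qquad
 y_j=\Bigl(j-\frac J2\Bigr)\frac\ell{36}\quad(0\le j\le J).
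\]
We call the points $y_j$ \emph{levels} and the intervals $[y_{j-1},y_j]$
\emph{gaps}. The total height $\sigma=y_J-y_0$ is of order $N\ell$, so
$cn^{-\eta}s\le\sigma\le1$. For \eqref{eq:main}, take $u=n^{-2\eta}r$.
For \eqref{eq:no-loss}, where $\sigma\ge c$, take $u=c_1r$ with a small
constant $c_1$. Define $t(x)=Ng(x)/(D\sigma)$. In both cases $u\to0$
and, since $r\le s$, also $u^2/\sigma\to0$. Therefore
\begin{equation}\label{eq:t}
 D|t|\le N/32,\qquad |t'|\le Cu/\ell\le1/\ell.
\end{equation}

For $e\in\{0,1\}$, the points of $\ell(\zset+e/2)$ divide $\rset$ into
half-open \emph{cells of type $e$}. Put
\[
 \chi_e(x)=\min\{1,\,8\operatorname{dist}(x/\ell,\zset+e/2)\}.
\]
Let $\zeta$ equal one within distance $\ell/8$ of $\ell\zset$, equal
zero at distance at least $3\ell/8$, and be linear in between. With
$\bar x$ a point of $\ell\zset$ nearest to $x$, define
\[
 t_1(x)=\zeta(x)\bigl(t(x)-\lfloor t(\bar x)\rfloor\bigr),
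 \qquad t_0(x)=t(x)-t_1(x).
\]
By \eqref{eq:t}, both functions are $10/\ell$-Lipschitz. By construction,
\begin{equation}\label{eq:integer}
 t_e(x)\in\zset\quad\text{whenever}\quad\chi_e(x)<1.
\end{equation}

\paragraph{The two priors.}
For $z\in\rset$, consider the signed measure
\[
 \omega(z)=\delta_{\{z\}}-(1-\{z\})\delta_0-\{z\}\delta_1.
\]
It has period one in $z$, and its mass and first moment are zero. Let
$\omega_j(z)$ be its image under the increasing affine map from $[0,1]$
onto $[y_{j-1},y_j]$.

A \emph{box} is the product of a cell and a gap. Take a box with a cell
of type $e$ and the $j$th gap. To every member $a$ of $\mathcal A$ or
$\mathcal B$, counted with repetition, attach an independent uniform
variable $U$ on $[0,1]$ and the \emph{carrier}
\begin{equation}\label{eq:carrier}
 \beta(x)=\omega_j\bigl(\epsilon\,t_e(x)+\chi_e(x)U\bigr)
          +\omega_j\bigl(-\chi_e(x)U\bigr)
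\end{equation}
for $x$ in the cell, with $\beta(x)=0$ elsewhere. Its weight is
$a_\beta=a$, and $\epsilon$ is its direction. Under the prior $+$,
members of $\mathcal A$ have $\epsilon=1$ and members of $\mathcal B$
have $\epsilon=-1$. Under the prior $-$, the directions are reversed.
Different boxes use independent uniform variables.

With $N_0=\lfloor N/8\rfloor$ and $N_1=N-6N_0-16S(J+1)\ge0$, define
\begin{align*}
 N\pi^\pm(x)&=(N_0\mp Dt(x))\delta_{y_0}+(N_0\pm Dt(x))\delta_{y_J}
       +2N_0(\delta_{-1}+\delta_1)+N_1\delta_0,\\
 N\lambda^\pm(x)&=16S\sum_{j=0}^J\delta_{y_j}+\sum_\beta a_\beta\beta(x).
\end{align*}
The deterministic measure $\pi^\pm$ performs the desired transfer of
mass. Adding the random measure $\lambda^\pm$ turns it into the noise
law of a finite sum.

\begin{lemma}\label{lem:realization}
For every value of the uniform variables, $\pi^\pm(x)$ and
$\lambda^\pm(x)$ are nonnegative, and $\lambda^\pm(x)$ gives each gap
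mass at most $36S/N$. There are $1/2$-Lipschitz functions
$q_i:\rset\to[-1,1]$ such that
\[
 \pi^\pm(x)+\lambda^\pm(x)=\frac1N\sum_{i=1}^N\delta_{q_i(x)}.
\]
The gradients $F_i(x)=x+q_i(x)$ with weights $1/N$ define a model in
$\mathcal M_N$ with objective $f_\pm$. It satisfies $|V-V_0|\le\ell^2$
for a number $V_0$ that depends neither on the sign nor on the uniform
variables.
\end{lemma}

We give the observer extra information. At step $k$, draw $\xi_k$ from
$\pi(\theta_{k-1})+\lambda(\theta_{k-1})$, disclose which of the two
summands produced it, and set
$\theta_k=\theta_{k-1}-\alpha_k(\theta_{k-1}+\xi_k)$. Let $P_{++}$,
$P_{+-}$, and $P_{--}$ be the laws of these $n$ marked observations,
averaged over the uniform variables. The first sign refers to $\pi$ and
the second to $\lambda$. By Lemma~\ref{lem:realization}, the trajectory
laws under our two priors are images of $P_{++}$ and $P_{--}$ under the
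same map.

Say that step $k$ \emph{hits} a box if $\xi_k$ came from $\lambda$ and
$(\theta_{k-1},\xi_k)$ lies in the box. Let $E$ be the event that no box
is hit more than $R$ times. On $E$, the directions of the carriers are
completely hidden.

\begin{lemma}\label{lem:matching}
The restrictions of $P_{++}$ and $P_{+-}$ to $E$ coincide.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:geometry}.

\begin{proof}[Proof of the lower bounds for $N\ge n^{(2+\gamma)/6}$]
Lemma~\ref{lem:matching} gives $\TV(P_{++},P_{+-})\le P_{+-}(E^c)$.
Hence
\begin{equation}\label{eq:tv}
 \TV(P_{++},P_{--})\le P_{--}(E^c)+2\TV(P_{--},P_{+-}).
\end{equation}
Given the uniform variables, $P_{--}$ describes SGD on a model in
$\mathcal M_N$. Thus Proposition~\ref{prop:occupation} and
\eqref{eq:budget} apply to it.

The iterates stay in $[-1,1]$ because $|\xi_k|\le1$. Cover this interval
by at most $2n+1$ disjoint intervals of length $\max\{\ell,1/n\}$. Each
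cell meets at most two of them. By Proposition~\ref{prop:occupation}(i),
outside a negligible event no cell is visited more than
$Q=n^{\eta/4}(1+n\ell)/w$ times. Since $Nw\ge n^{(1-\gamma)/3}\ge n^\eta$,
we have $Q/N\le2n^{-3\eta/4}$. A step hits at most four boxes. After a
box is hit, each further visit to its cell hits it again with
conditional probability at most $36S/N$. A union bound over the first
hit and over $R$ of the next $Q$ visits gives
\[
 P_{--}(E^c)\le o(1)+4n(36SQ/N)^R=o(1),
\]
because $3\eta R/4\ge3/2$.

Given the uniform variables, the kernels of $P_{--}$ and $P_{+-}$ differ
only in the masses that $\pi$ assigns to $y_0$ and $y_J$. By
\eqref{eq:t}, these masses are at least $1/16$, and they change by
$2D|t(x)|/N=2|g(x)|/\sigma$. We bound the relative entropy of one step
by the chi-square divergence. Convexity, the chain rule, and
\eqref{eq:budget} then yield
\[
 \KL(P_{--},P_{+-})
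 \le\frac C{\sigma^2}\min\Bigl\{u^2nw^2,\ n^\eta\frac{nu^5}w\Bigr\}.
\]
Let $u=n^{-2\eta}r$, and recall that $\sigma\ge cn^{-\eta}s$. If
$r=s/(w\sqrt n)$, the first entry gives the bound $Cn^{-2\eta}$. If
$r=(s^2w/n)^{1/5}$, the second gives $Cn^{-7\eta}$. In the setting of
\eqref{eq:no-loss}, the first entry gives $Cc_1^2$. By Pinsker's
inequality, \eqref{eq:tv} is at most $1/2$ in all cases, provided that
$c_1$ is small. Finally, $\ell^2\le w/n=o(u)$, so \eqref{eq:testing}
applies. The models of Lemma~\ref{lem:realization} have equal weights,
and all difference quotients of their gradients lie in $[1/2,3/2]$.
This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Joint accuracy for finite sums}
Let $\Delta_{n,M}$ be the Kolmogorov distance between
$\sqrt n(\bar\theta_n-\theta^\star)$ and $\mathcal N(0,\Sigma_\infty)$
under $M$. The joint risk of \citet{bns}, taken over $\mathcal M_N$, and
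its iteration complexity are
\[
 \mathfrak J_{n,N}=\max\Bigl\{\sup_{M\in\mathcal M_N}\Delta_{n,M},\
 \mathfrak R_{n,N}\Bigr\},\qquad
 \mathfrak N_\gamma(\varepsilon,N)
 =\inf\Bigl\{n_1:\sup_{n\ge n_1}\mathfrak J_{n,N}\le\varepsilon\Bigr\}.
\]
We use two known results, only in this subsection. For the present
schedule, \citet[Theorem~4]{sheshukova} give
$\Delta_{n,M}\le C(n^{1/2-\gamma}+n^{\gamma-1})$ when the objective
satisfies A\ref{a:objective} and the noise is Lipschitz in the state,
with positive variance and finite fourth moment at $\theta^\star$. The
constant depends only on $\gamma$ and on the bounds in these
conditions. For the model \eqref{eq:example}, \citet[Theorem~2.1]{bns}
give $\Delta_{n,M}\ge c(n^{1/2-\gamma}+n^{\gamma-1})$ for large $n$.
Together with Theorem~\ref{thm:main}, these bounds determine the
complexity exponent.

\begin{corollary}\label{cor:joint}
Fix $\rho\ge0$, and let $N=\varepsilon^{-\rho+o(1)}\ge4$ as
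$\varepsilon\downarrow0$. Then
$\mathfrak N_\gamma(\varepsilon,N)=\varepsilon^{-\Lambda(\gamma,\rho)+o(1)}$,
where
\[
 \Lambda(\gamma,\rho)=\max\Bigl\{\frac1{\gamma-1/2},\ \frac1{1-\gamma},\
 \min\Bigl\{\frac{4\rho+2}3,\frac2{1-\gamma}\Bigr\}\Bigr\}.
\]
In particular,
\[
 \min_{1/2<\gamma<1}\Lambda(\gamma,\rho)=
 \begin{cases}
 4,&\rho\le5/2,\\ (4\rho+2)/3,&5/2\le\rho\le4,\\ 6,&\rho\ge4.
 \end{cases}
\]
The minimum is attained at $\gamma=3/4$ for $\rho\le4$ and at
$\gamma=2/3$ for $\rho\ge4$.
\end{corollary}
\begin{proof}
In the first two regimes of \eqref{eq:rate}, both $r_{n,N}$ and
$N^2n^{-3/2}$ are at most $n^{-\gamma/2}\le n^{1/2-\gamma}$. Hence,
uniformly in $N$,
\[
 \mathfrak J_{n,N}=n^{o(1)}\max\bigl\{n^{1/2-\gamma},\ n^{\gamma-1},\
 \min\{N^2n^{-3/2},n^{-(1-\gamma)/2}\}\bigr\}.
\]
Each entry is a decreasing power of $n$, and solving for $n$ gives
$\Lambda$. This exponent is the smaller of
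\[
 \max\Bigl\{\frac1{\gamma-1/2},\frac1{1-\gamma},\frac{4\rho+2}3\Bigr\}
 \quad\text{and}\quad
 \max\Bigl\{\frac1{\gamma-1/2},\frac2{1-\gamma}\Bigr\}.
\]
The first has minimum $\max\{4,(4\rho+2)/3\}$ at $\gamma=3/4$. The second
has minimum six at $\gamma=2/3$.
\end{proof}

\appendix
\section{Geometry of the components}\label{app:geometry}

\subsection{The correction used by the estimator}
\begin{proof}[Proof of Lemma~\ref{lem:height}]
If $s=1$, then $H_j=0$ and $|y|\le4$, so the claims hold. Suppose that
$s<1$. Give an interval in \eqref{eq:sections} the label $(i,j)$ if
$I_k=i$. Since $F_i$ is $3$-Lipschitz, such an interval contains
$F_i([x_{j-1},x_{j+1}])$ and lies within distance $9\ell$ of $F_i(x_j)$.
On $G$, every label occurs. Thus $F_i([x_j,x_{j+1}])$ lies in one
component of $A_j$ and in one component of $A_{j+1}$, which proves
\eqref{eq:constant}. These two components are adjacent. The triangle
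inequality for $d$ in \eqref{eq:height} gives the first bound in
\eqref{eq:close}.

Let $v$ be the component of $A_j$ containing $y$. Taking $v'=v$ in
\eqref{eq:height} gives $H_j(y)\le y$. For the reverse bound, take any
$v'$ at finite distance $d_0=d(v,v')$. There is a chain of labeled
intervals, from one containing $y$ to one containing $\min v'$, in which
consecutive intervals intersect and the second entry of the label
changes $d_0$ times, each time by one.

Assign to a label $(i,l)$ the value $F_i(x_l)$, and consider two kinds
of moves between labels. A \emph{slide} changes $l$ by one and keeps
$i$; it changes the value by at most $3\ell$. A \emph{switch} changes
$i$ and keeps $l$; it is permitted if the value changes by at most
$21\ell$. Intersecting intervals have values within $18\ell$ of each
other. Our chain therefore gives a walk between its first and last
labels with $d_0$ slides and some number of switches.

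Among walks with these endpoints and at most $d_0$ slides, choose one
with the fewest switches. It never returns to an index $i$ that it has
left. Otherwise, the portion between the two visits could be replaced
by direct slides with index $i$, which removes switches without
increasing the number of slides. So the walk has at most $N-1$
switches, and
\[
 y-\min v'\le18\ell+3\ell d_0+21(N-1)\ell\le3\ell d_0+21N\ell.
\]
It follows that $H_j(y)\ge y-21N\ell$. Finally, $s<1$ implies
$N\le\sqrt{sn/w}$, that is, $N\ell\le n^\eta s$.
\end{proof}

\subsection{The hard finite sums}
\begin{proof}[Proof of Lemma~\ref{lem:realization}]
Each $\omega_j(z)$ is nonnegative in the interior of its gap and gives
each endpoint a mass in $[-1,0]$. Every $x$ belongs to two cells, so the
terms $\omega_j$ present in one gap have total weight $4S$. Hence
$N\lambda^\pm(x)$ is nonnegative, gives every level a mass in $[8S,16S]$,
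and gives every gap a mass of at most $36S$. By \eqref{eq:t},
$\pi^\pm(x)$ is nonnegative. The carriers have zero mass and zero first
moment, and the levels are symmetric about zero. Thus
$\pi^\pm(x)+\lambda^\pm(x)$ is a probability measure on $[-1,1]$ with
mean $\pm Dt(x)\sigma/N=\pm g(x)$.

Put $\nu_j(z)=\omega_j(z)+z(\delta_{y_j}-\delta_{y_{j-1}})$. In the
coordinates of the unit interval, this is the integer-valued measure
\[
 \nu(z)=\delta_{\{z\}}-\delta_0+\lfloor z\rfloor(\delta_1-\delta_0).
\]
In each gap, the weighted sum of the arguments of all terms $\omega_j$
equals $\pm D(t_0+t_1)=\pm Dt$, by \eqref{eq:power-sums} and
\eqref{eq:carrier}. Replacing every $\omega_j$ by $\nu_j$ therefore adds
$\pm Dt(x)(\delta_{y_J}-\delta_{y_0})$, which is exactly the part of
$N\pi^\pm(x)$ that depends on $x$. Consequently,
$N(\pi^\pm+\lambda^\pm)(x)$ is a fixed integer-valued measure plus an
integer combination of measures $\nu_j$. Being nonnegative, it is a
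configuration of $N$ points $q_1(x)\le\dots\le q_N(x)$.

If $z,z'\in[l,l+1]$ for an integer $l$, then
$\nu(z')-\nu(z)=\delta_{z'-l}-\delta_{z-l}$. Fix $x$. For $x'$ close
enough to $x$, both points lie in the closure of one cell of each type,
and no argument $z(\cdot)$ has an integer strictly between $z(x)$ and
$z(x')$. At an endpoint of a cell we have $\chi_e=0$, so either adjacent
cell may be used there. All arguments are $18/\ell$-Lipschitz, and the
gaps have length $\ell/36$. The configuration at $x'$ is thus obtained
from the one at $x$ by moving, for each term, $a_\beta$ points through a
distance of at most $|x'-x|/2$. These points are available: those in the
interior of a gap are supplied by the term itself, and at most $8S$ are
taken from any level. Sorting does not increase the largest
displacement, so $|q_i(x')-q_i(x)|\le|x'-x|/2$. This local bound holds
at every $x$, and hence $q_i$ is $1/2$-Lipschitz.

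Finally, $t(0)=0$ gives $\pi^+(0)=\pi^-(0)$. The second moment of each
$\omega_j$ is at most $\ell^2$ in absolute value, and the total weight of
these terms is $4SJ\le N$. This proves $|V-V_0|\le\ell^2$. The atoms at
$\pm1$ give $V\ge4N_0/N\ge1/4$, so A\ref{a:sum} holds.
\end{proof}

The next proof works with products of kernels, which allows the query
points to depend on earlier observations.

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
For every $x$,
\[
 \PE\,\omega\bigl(\epsilon t_e(x)+\chi_e(x)U\bigr)
 =\PE\,\omega\bigl(\chi_e(x)U\bigr).
\]
If $\chi_e(x)=1$, this holds because $U$ is uniform over a period.
Otherwise, it follows from \eqref{eq:integer}. So the mean of a carrier
does not depend on its direction, and
\[
 \lambda^\pm=\bar\lambda+\frac1N\sum_\beta a_\beta\beta^\circ,
 \qquad \beta^\circ=\beta-\PE\beta,
\]
with the same deterministic kernel $\bar\lambda$ for both signs.

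Given the uniform variables, the law of the marked observations is an
iterated product of $n$ kernels, and it is linear in each of them.
Expand this product by choosing, at each step, one of $\pi^+$,
$\bar\lambda$, or $a_\beta\beta^\circ/N$, with the corresponding mark.
All queries lie in $[-1,1]$, so there are finitely many terms, and each
is a bounded signed measure.

A term that uses carriers of one box at more than $R$ steps is
concentrated on $E^c$. A term that uses some $\beta^\circ$ at exactly
one step has expectation zero. Indeed, its uniform variable occurs in
no other factor, and Fubini's theorem replaces that factor by its mean,
the zero kernel.

Classify the remaining terms by their \emph{pattern}. A pattern
specifies the steps that use $\pi^+$ and those that use $\bar\lambda$.
It also specifies the partition of the other steps into groups sharing
a carrier, and the box and direction of each group. Distinct carriers
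are independent, and the law of a carrier is determined by its box and
direction. Apart from the weights $a_\beta$, the expectation of a term
therefore depends only on its pattern, and is the same for $\lambda^+$
and $\lambda^-$.

The sum of the weights over all terms with a given pattern is a product,
over boxes and directions, of sums
\begin{equation}\label{eq:symmetric}
 \sum a_1^{q_1}\cdots a_p^{q_p}.
\end{equation}
Here $q_1,\dots,q_p$ are the group sizes, and $(a_1,\dots,a_p)$ runs over
tuples of distinct members of the multiset that has the given
direction. We have $q_l\ge2$ and $\sum_lq_l\le R$. By inclusion and
exclusion, \eqref{eq:symmetric} is a universal polynomial in power sums
whose exponents are sums of nonempty subfamilies of $(q_l)$. These
exponents lie between $2$ and $R$. By \eqref{eq:power-sums},
\eqref{eq:symmetric} has the same value for $\mathcal A$ and
$\mathcal B$. Every pattern thus contributes equally to $P_{++}$ and
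$P_{+-}$.
\end{proof}

\section{Technical bounds}\label{app:technical}
In this appendix we translate the minimizer to zero, so that
$|\theta_0|\le1$. Let $T_{j,k}(x)$ be the state at time $k$ of the
recursion started from $x$ at time $j$ and driven by
$I_{j+1},\dots,I_k$. Since $3\alpha_i<1$ for $i\ge1$, the map $T_{j,k}$
is an increasing homeomorphism of $\rset$. Put
\[
 \kappa_{j,k}=\prod_{i=j+1}^k(1-h\alpha_i),\qquad
 \tau=\lceil w^{-2}\log^2n\rceil.
\]
For $n/8\le i\le n$, the step size $\alpha_i$ is of order $w^2$. Also,
$\tau=o(n)$.

\subsection{Moments and distortion of the flow}
We first record the standard moment and forgetting estimates.

\begin{lemma}\label{lem:moments}
For every $p\ge2$,
\[
 \|\theta_k\|_p\le C_p\sqrt{\alpha_k},\qquad
 \|T_{j,k}(x)\|_p\le C_p(|x|+\sqrt{\alpha_k}).
\]
Moreover, $\PE|T_{j,k}(x)-T_{j,k}(0)|\le|x|\prod_{i=j+1}^k(1-\alpha_i/2)$.
\end{lemma}
\begin{proof}
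We may take $p$ even. We have $xf'(x)\ge x^2/2$ and
$|F_i(x)|\le3(1+|x|)$. The binomial formula and Young's inequality give,
for all $k$ beyond some $k_p$,
\begin{align*}
 \PE(x-\alpha_kF_{I_k}(x))^p
 &\le\Bigl(1-\frac{p\alpha_k}2\Bigr)x^p
   +C_p\sum_{l=2}^p\alpha_k^l(|x|^{p-l}+x^p)\\
 &\le\Bigl(1-\frac{\alpha_k}2\Bigr)x^p+C_p'\alpha_k^{p/2+1}.
\end{align*}
Each earlier step at most doubles $1+|x|$. Since
$\alpha_{k-1}/\alpha_k=1+o(\alpha_k)$, both moment bounds follow by
induction.

For $x\ne x'$, let $D_i$ be the difference quotient of $F_{I_i}$ between
$T_{j,i-1}(x)$ and $T_{j,i-1}(x')$. Then
\begin{equation}\label{eq:secant}
 \frac{T_{j,k}(x)-T_{j,k}(x')}{x-x'}=\prod_{i=j+1}^k(1-\alpha_iD_i).
\end{equation}
The factors are positive. Also, $\PE[D_i\mid\filtr_{i-1}]$ is a
difference quotient of $f'$ and is therefore at least $1/2$. This proves
the last claim.
\end{proof}

The slopes of individual components may oscillate, but their average is
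regular. As a result, the flow contracts all short intervals near the
minimizer by almost the same factor.

\begin{lemma}\label{lem:distortion}
Let $n/8\le j<k\le n$ and $k-j\le\tau$. Outside a negligible event,
every interval $B\subset[-\sqrt w,\sqrt w]$ with $|B|\ge n^{-2}$
satisfies
\begin{equation}\label{eq:distortion}
 \kappa_{j,k}|B|/3\le|T_{j,k}(B)|\le3\kappa_{j,k}|B|.
\end{equation}
\end{lemma}
\begin{proof}
Take $x\ne x'$ in $[-2\sqrt w,2\sqrt w]$. The logarithm of the ratio of
\eqref{eq:secant} to $\kappa_{j,k}$ is
\[
 -\sum_{i=j+1}^k\alpha_i(D_i-h)+O(\tau w^4).
\]
By A\ref{a:objective} and Lemma~\ref{lem:moments},
$\PE[D_i\mid\filtr_{i-1}]-h\prec\sqrt w$. Since
$\sum\alpha_i\le C\log^2n$, the predictable part of the sum is
$\prec\sqrt w$. As $|D_i|\le3$, Azuma's inequality shows that the
martingale part is $\prec w$. The ratio thus lies in $[1/2,2]$ outside a
negligible event. Apply this to all adjacent points of the grid
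$n^{-3}\zset$ in $[-2\sqrt w,2\sqrt w]$. Monotonicity of $T_{j,k}$, with
inner and outer approximation of $B$ by grid intervals, gives
\eqref{eq:distortion}.
\end{proof}

\subsection{Probabilities of short intervals}
Linearization and the Berry--Esseen inequality handle intervals that are
long compared with the step size.

\begin{lemma}\label{lem:coarse}
Let $n/8\le j<k\le n$, $\kappa_{j,k}\le1/2$, and $|B|\ge w^{3/2}$. Then
$\PP(T_{j,k}(0)\in B)\le C|B|/w$. If $B\subset[-4w,4w]$, this
probability is also at least $c|B|/w$.
\end{lemma}
\begin{proof}
Write $z_i=T_{j,i}(0)$ and
$W=-\sum_{i=j+1}^k\alpha_i\kappa_{i,k}F_{I_i}(0)$. Unrolling the
recursion gives
\[
 z_k-W=-\sum_{i=j+1}^k\alpha_i\kappa_{i,k}
 \bigl[\{f'(z_{i-1})-hz_{i-1}\}
 +\{F_{I_i}(z_{i-1})-F_{I_i}(0)-f'(z_{i-1})\}\bigr].
\]
The first expression in braces is bounded by $z_{i-1}^2$. The second is
a martingale difference bounded by $5|z_{i-1}|$. Since
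$\sum_i\alpha_i\kappa_{i,k}\le2$, Lemma~\ref{lem:moments} gives
$\|z_k-W\|_2\le Cw^2$. Hence $\PP(|z_k-W|>|B|/4)\le Cw$.

The difference $\kappa_{i,k}^2-\kappa_{i-1,k}^2$ is of order
$\alpha_i\kappa_{i,k}^2$. So the variance of $W$ is of order
$w^2(1-\kappa_{j,k}^2)$, and therefore of order $w^2$. The summands of
$W$ are independent, centered, and bounded by $Cw^2$. The Berry--Esseen
inequality puts $W$ within Kolmogorov distance $Cw$ of the centered
normal law with its variance. Both errors are of smaller order than
$|B|/w\ge\sqrt w$. Comparing with the normal probabilities of $B$
enlarged or shrunk by $|B|/4$ at each end proves the lemma.
\end{proof}

The law of an iterate is a mixture of contracted copies of an earlier
law. This self-similarity, familiar from Bernoulli convolutions, carries
the preceding bounds below the step size.

\begin{lemma}\label{lem:fine}
Let $j\ge n/8$, $j+12\tau\le k\le n$, and $|B|\ge w^4$. For every $a>0$,
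$\PP(T_{j,k}(0)\in B)\le C_an^a|B|/w$. If $B\subset[-3w,3w]$, this
probability is also at least $c|B|/w$.
\end{lemma}
\begin{proof}
For $m=1,\dots,12$, we prove both claims under the conditions
$k\ge j+m\tau$ and $|B|\ge w^{1+m/4}$. The case $m=1$ follows from
Lemma~\ref{lem:coarse}. Assume the claims for some $m<12$, and let
$k\ge j+(m+1)\tau$. By subdivision, it is enough to consider
\[
 w^{1+(m+1)/4}\le|B|\le2w^{1+(m+1)/4}.
\]
Note that $|B|\ge w^4\ge n^{-2}$. Since
$\kappa_{k-\tau,k}\le e^{-c\log^2n}$ and each factor of this product
exceeds $1/2$, some $i\in[k-\tau,k)$ satisfies
\[
 w^{1/4}/6\le\kappa:=\kappa_{i,k}\le w^{1/4}/3.
\]
Write $T=T_{i,k}$ and $Z=T_{j,i}(0)$. These are independent,
$T_{j,k}(0)=T(Z)$, and the induction hypothesis applies to $Z$. Fix
$y\in B$, and note that $|B|=o(\kappa w)$. Let $\Omega$ be the event,
determined by $T$, on which \eqref{eq:distortion} holds for $T$.

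For the lower bound, suppose that $\Omega$ occurs and
$|T(0)-y|\le\kappa w/2$. Then $T([-3w,3w])$ contains
$[T(0)-\kappa w,T(0)+\kappa w]$, and hence contains $B$. So $T^{-1}(B)$
is a subinterval of $[-3w,3w]$. By \eqref{eq:distortion}, its length is
at least $|B|/(3\kappa)\ge w^{1+m/4}$. The induction hypothesis gives
\[
 \PP(T(Z)\in B\mid T)\ge c|B|/(\kappa w).
\]
By Lemmas~\ref{lem:distortion} and~\ref{lem:coarse}, the two conditions
on $T$ hold with probability at least $c\kappa$. This proves the lower
bound.

For the upper bound, we may take $a\le1/8$. Put $L=n^{a/2}w\le\sqrt w$.
The event $|Z|>L$ is negligible by Lemma~\ref{lem:moments}. On $\Omega$,
the interval $T^{-1}(B)\cap[-L,L]$ has length at most $3|B|/\kappa$, and
it is empty unless $|T(0)-y|\le4\kappa L$. The last event has
probability at most $C\kappa n^{a/2}$ by Lemma~\ref{lem:coarse}. The
induction hypothesis with exponent $a/2$, applied to an interval of
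length $3|B|/\kappa$, now gives
\[
 \PP\bigl(T(Z)\in B,\ |Z|\le L,\ \Omega\bigr)
 \le C_a\,\kappa n^{a/2}\cdot n^{a/2}\frac{|B|}{\kappa w}.
\]
Adding the negligible probabilities completes the induction.
\end{proof}

\subsection{Counting visits}
To pass from probabilities to counts, we must limit the number of visits
within one short stretch of time. A discrete form of Tanaka's formula
does this.

\begin{lemma}\label{lem:local-time}
Let $|B|\le w^2$, and let $\mathcal T\subset[n/8,n]$ consist of at most
$12\tau$ consecutive integers. Then
$\#\{k\in\mathcal T:\theta_k\in B\}\prec1/w$.
\end{lemma}
\begin{proof}
Since $\max_{n/8\le k\le n+1}|\theta_k|\prec w$, we may assume that
$B\subset[-1/12,1/12]$. When $\theta_k\in B$, A\ref{a:sum} gives
$|Y_{k+1}|\le4$ and $\PE[Y_{k+1}^2\mid\filtr_k]\ge(1/2-1/4)^2$.
Fix $y\in B$ and put $\Psi(x)=\sqrt{(x-y)^2+w^4}$. This function is
convex and $1$-Lipschitz, and $\Psi''\ge cw^{-2}$ within distance $Cw^2$
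of $y$. Therefore
\[
 cw^2Y_{k+1}^2\mathbf 1\{\theta_k\in B\}
 \le\Psi(\theta_{k+1})-\Psi(\theta_k)+\alpha_{k+1}\Psi'(\theta_k)Y_{k+1}.
\]
Sum over $k\in\mathcal T$. The telescoping part is $\prec w$. The last
terms have predictable part $\prec\tau w^3\prec w$ and martingale part
$\prec\sqrt\tau\,w^2\prec w$. Hence
$\sum_{k\in\mathcal T}Y_{k+1}^2\mathbf 1\{\theta_k\in B\}\prec1/w$. By
Azuma's inequality, this sum differs from its predictable part by
$\prec\sqrt\tau\prec1/w$. The predictable part is at least one sixteenth
of the number of visits.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:occupation}]
We may assume that $\eta<1-\gamma$. Let $\mathcal K$ be as in (ii), and
first let $B$ be any interval with $n^{\eta-1}\le|B|\le2n^{\eta-1}$.
Divide $\mathcal K$ into consecutive blocks $(j_l,j_l+12\tau]$, the last
possibly shorter. For $k$ in the $l$th block, put
$\theta_k'=T_{j_l-12\tau,k}(0)$. By Lemma~\ref{lem:moments}, outside a
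negligible event $|\theta_k-\theta_k'|\le n^{-2}$ for all
$k\in\mathcal K$. It therefore suffices to count the visits of
$\theta'$ to $B'$, where $B'$ is $B$ enlarged or shrunk by $n^{-2}$ at
each end.

Let $Z_l$ be this count in the $l$th block, and set $L=n^{\eta/2}/w$.
Lemma~\ref{lem:local-time}, applied to a slightly larger interval, shows
that $\{Z_l>L\}$ is negligible. So we may replace $Z_l$ by
$\min\{Z_l,L\}$, which changes its mean by less than any power of $1/n$.
Let $\mu$ be the sum of these means. Since $|B'|\ge1/n\ge w^4$,
Lemma~\ref{lem:fine} gives $\mu\le Cn^\eta n|B|/w$. If
$B\subset[-3w,3w]$ and $B'$ is the shrunk interval, it also gives
$\mu\ge cn|B|/w$.

Blocks of the same parity use disjoint sets of indices $I_k$, so their
counts are independent. For a random variable $\xi\in[0,1]$, we have
$\PE e^\xi\le e^{2\PE\xi}$ and $\PE e^{-\xi}\le e^{-\PE\xi/2}$. Markov's
inequality for each parity shows that, outside a negligible event,
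\[
 \mu/2-2L\log^2n\le\sum_lZ_l\le2\mu+2L\log^2n.
\]
Here $L\log^2n=o(n|B|/w)$. Subdividing a longer interval proves (ii).

For (i), we may assume that $|B|\le1$. Subdividing or enlarging $B$ in
the upper bound above shows that, outside a negligible event,
\[
 \#\{n/2<k\le n:\theta_k\in B\}\le Cn^{2\eta}(1+n|B|)n^{\gamma/2}.
\]
Apply this bound with $n$ replaced by each of the numbers
$\lfloor2^{-l}n\rfloor$ that exceed $n^{\gamma/2}$. The exceptional
events remain negligible, and the remaining initial times contribute at
most $1+1/w$ visits. Summing the bounds proves (i), since $\eta$ was
arbitrary.
\end{proof}

\end{document}
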